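# Bellman's Principle for Partially Observed Recursive Control with Poisson Jumps Characterizes the Risk-Sensitive Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine which recursive criteria allow a partially observed control problem to be solved separately on each observation history, as is done with a Zakai equation. The criterion is the initial value of a scalar backward equation driven by a Brownian motion and a Poisson random measure of finite intensity. Its generator is Lipschitz in the value, at most quadratic in the Brownian integrand, and satisfies a comparison condition. It may be random, nonsmooth and nonconvex. The observation is any σ-field that nowhere determines, and is nowhere determined by, a proper initial segment of the noise. We prove that Bellman's principle holds for all bounded terminal costs, even in an approximate sense, if and only if the criterion is the risk-sensitive or risk-neutral value of a linearly discounted cost under an equivalent probability. For immersed observation filtrations, the condition on the observation is also necessary for this conclusion. In the standard filtering model, every other criterion in the class already fails on two finite-dimensional control problems with smooth costs.

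## 1 Introduction

In stochastic recursive control, the cost of a control is the initial value of a *backward stochastic differential equation* (BSDE). Examples are the stochastic differential utility of Duffie and Epstein [6] and the ambiguity model of Chen and Epstein [4]. Under complete observation, Peng [22] showed that dynamic programming applies to such criteria, with nonlinear generators allowed.

Under partial observation, the general results are maximum principles; see Wang, Wu and Xiong [28], Zheng and Shi [30], and recently Qian et al. [23]. For an expected cost there is a second method. One computes a filter forward along the observed path and then solves a completely observed problem. Whittle [29], Bensoussan and van Schuppen [2], James, Baras and Elliott [13] and Nagai [21] extended this method to risk-sensitive costs by putting the running cost into the filter. Bäuerle and Rieder [1] treated expected utilities in discrete time.

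Lin and Shi [19] use both methods. Following El Karoui and Hamadène [7], they rewrite a risk-sensitive problem with jumps as a recursive problem with a quadratic-exponential generator. For the forward part of their system they also derive a modified Zakai equation. Hence at least one nonlinear BSDE criterion has a filter. We ask which others do.

The answer should not depend on a guess about the shape of the filter, so we use only the following consequence of its existence. If two problems have the same data along the observation histories in an event $B$, then they can be solved with the same decisions on $B$. We call this Bellman's principle, and we require it only up to an arbitrarily small loss. Our results are as follows.

(1) Consider a scalar BSDE with a Brownian component and jumps of finite intensity, whose generator satisfies the Lipschitz, quadratic growth and comparison conditions of Assumption 1. Let the observation be partial in the sense of Assumption 2. Then Bellman's principle holds if and only if the criterion is
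$$
\frac1\theta\ln\mathbb E^{\mathbb Q}\exp\Big\{\theta\Big(\Lambda_T\xi+\int_0^T\Lambda_t\ell_t\,dt\Big)\Big\},
$$
or its limit at $\theta=0$ (Theorem 3.2). Here $\xi$ is the terminal cost, $\theta$ is a constant, $\Lambda$ is a discount factor and $\mathbb Q$ is an equivalent probability. Up to discounting and a change of measure, the generator of [19] is thus the only possible one.

(2) The observation needs no dynamics and no reference measure. It may be a noisy path, finitely many samples, or a single bit. For immersed observation filtrations, Assumption 2 is exactly the condition under which (1) holds (Proposition 3.2).

(3) In the standard filtering model, any other criterion fails with a positive loss on two finite-dimensional control problems with smooth costs (Theorem 4.1). This includes every non-affine Lipschitz generator in the class. It also includes risk-sensitive generators with different parameters for hidden and observed noise.

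(4) These results rest on a representation theorem that does not involve BSDEs (Theorem 3.1). On an atomless space, a continuous, strictly increasing functional which can be conditioned on a filtration and on one further σ-field satisfying Assumption 2 is an expected utility. The filtration is assumed trivial at $0+$ and left-continuous at $T$.

The closest earlier work is in decision theory. Gorman [9] proved that overlapping separable groups of finitely many coordinates force additivity, and Mongin and Pivato [20] developed this for finite arrays. Hammond [10] derived expected utility from the irrelevance of unrealized branches in all finite decision trees. Berton, Doldi and Maggis [3] obtain expected utility by assuming consistent conditioning on *every* sub-σ-field. Kupper and Schachermayer [17] use a single filtration but assume law invariance. Related questions are studied by Skiadas [24] and Lazrak [18], who compare recursive utilities across filtrations, and by Hansen and Sargent [11], who treat entropy penalties with hidden states.

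We have one filtration, one additional σ-field and no invariance. Gorman's theorem cannot be applied to finite partitions here. A recursive criterion separates individual histories, which may be null events, and in general it does not separate their unions. Lemma 3.1 adapts Gorman's compensation idea to this situation. The last step of the representation uses Debreu's theorem [5], as in Wakker and Zank [27].

Section 2 sets up the problem. Section 3 proves the representation and identifies the generator. Section 4 gives the applications to control, and Section 5 concludes. Two technical proofs are in the appendices.

## 2 Problem formulation and preliminaries

Fix $T>0$. On the canonical space $(\Omega,\mathcal F,\mathbb P)$, let $W$ be a $d$-dimensional Brownian motion. Let $N$ be an independent Poisson random measure with intensity $\nu(de)dt$, where $\nu$ is a finite measure on a Polish space $E$, and put $\tilde N=N-\nu(de)dt$. We allow $d=0$ or $\nu=0$, but not both. The augmented natural filtration is $(\mathcal F_t)$, and $\mathcal F=\mathcal F_T$. This space is atomless, $\mathcal F_{0+}$ is trivial, and $\mathcal F_{T-}=\mathcal F$.

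All σ-fields contain the null sets, and relations between events or random variables hold almost surely. We write $L^\infty=L^\infty(\mathcal F)$ and
$$
\xi_A\eta:=\xi\mathbf 1_A+\eta\mathbf 1_{A^c},\qquad e_\theta(y):=\frac{e^{\theta y}-1}{\theta},\qquad e_0(y):=y .
$$

### 2.1 The recursive criterion

For $\xi\in L^\infty$, consider
$$
-d\zeta_t=l(t,\zeta_t,\kappa_t,\tilde\kappa_t)\,dt-\kappa_t\,dW_t-\int_E\tilde\kappa_t(e)\tilde N(de,dt),\qquad \zeta_T=\xi. \tag{2.1}
$$
The generator $l(t,\omega,y,\kappa,\tilde\kappa)$ is predictable and is defined for $(y,\kappa,\tilde\kappa)\in\mathbb R\times\mathbb R^d\times L^\infty(\nu)$.

**Assumption 1.**

(1) $|l(t,0,0,0)|\le L$, and $l$ is $L$-Lipschitz in $y$.

(2) For each $M$ there is $L_M\ge1$ such that, when $|y|,\|\tilde\kappa\|_\infty,\|\tilde\kappa'\|_\infty\le M$,
$$
\begin{aligned}
l(t,y,\kappa,\tilde\kappa)-l(t,y,\kappa',\tilde\kappa')\le{}& L_M(1+|\kappa|+|\kappa'|)|\kappa-\kappa'|\\
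&+\int_E\big[L_M(\tilde\kappa-\tilde\kappa')^++(1-L_M^{-1})(\tilde\kappa-\tilde\kappa')^-\big]d\nu .
\end{aligned}
$$

(3) For each $\xi\in L^\infty$, equation (2.1) has a solution with $\zeta$ bounded.

Condition (2) combines quadratic growth with the usual comparison condition for jumps. Given (1) and (2), condition (3) holds for Lipschitz generators [25], and under the quadratic-exponential structure condition [8, Theorem 4.1]. We denote the solution by $\zeta^\xi$ and put
$$
J(\xi):=\zeta^\xi_0 .
$$

The next lemma is standard. Its proof is in Appendix A.

**Lemma 2.1.** *Under Assumption 1, bounded solutions are unique on every interval $[s,T]$. For each $M$ there are $r>1$ and $C$ with the following property. If $|\xi|,|\eta|\le M$, then $|\zeta^\xi|\le C$, and there is a positive adapted process $\Gamma$ with $\Gamma_0=1$ such that $\Gamma(\zeta^\xi-\zeta^\eta)$ is a martingale and, for $t\le u$,*
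$$
\mathbb E\big[\Gamma_t^r+|\ln\Gamma_t|\big]\le C,\qquad e^{-L(u-t)}\le\mathbb E[\Gamma_u/\Gamma_t\,|\,\mathcal F_t]\le e^{L(u-t)}. \tag{2.2}
$$

By Hölder's and Markov's inequalities, the lemma has three consequences.

- **(J1)** On bounded subsets of $L^\infty$, $J$ is uniformly continuous for the $L^1$ distance.
- **(J2)** Let $\xi_n,\eta_n$ be uniformly bounded, with $\zeta^{\xi_n}_{t_n}\ge\zeta^{\eta_n}_{t_n}$. Then $J(\xi_n)\ge J(\eta_n)$. If $J(\xi_n)-J(\eta_n)\to0$, then $\zeta^{\xi_n}_{t_n}-\zeta^{\eta_n}_{t_n}\to0$ in $L^1$.
- **(J3)** For $A\in\mathcal F_t$, we have $\zeta_t^{\xi_A\eta}=(\zeta^\xi_t)_A\,\zeta^\eta_t$.

In particular, $J$ is *regular* in the following sense. It is continuous under bounded a.s. convergence, and $J(\xi)>J(\eta)$ whenever $\xi\ge\eta$ and $\xi\ne\eta$.

### 2.2 The observation and Bellman's principle

The information available to the controller at time $T$ is a σ-field $\mathcal G\subset\mathcal F$.

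We say that a σ-field $\mathcal H$ *splits* a σ-field $\mathcal K$ if there is no non-null $K\in\mathcal K$ such that $B\cap K\in\mathcal K$ for all $B\in\mathcal H$. In words, $\mathcal K$ nowhere determines $\mathcal H$. Equivalently, the essential union of the events $\{0<\mathbb P(B|\mathcal K)<1\}$, $B\in\mathcal H$, is $\Omega$. In that case,
$$
\Omega\ \text{ is a countable union of events }\ B\cap\{\mathbb P(B^c|\mathcal K)>0\},\quad B\in\mathcal H. \tag{2.3}
$$

**Assumption 2.** For every $t\in(0,T)$, $\mathcal G$ splits $\mathcal F_t$ and $\mathcal F_t$ splits $\mathcal G$.

The main example is the *standard filtering model* under its reference probability, as in [19]. The noise consists of independent parts $(W^1,N_1)$ and $(W^2,N_2)$, both nontrivial. The observation filtration $(\mathcal G_t)$ is generated by $(W^2,N_2)$, and $\mathcal G=\mathcal G_T$. To verify Assumption 2, use a nontrivial event of the observed increments after $t$ and a nontrivial event of the hidden noise before $t$.

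The assumption also holds for $\mathcal G=\sigma(W^2_{t_1},\dots,W^2_{t_k},W^2_T)$ when $W^2$ is present. It holds as well for the σ-field generated by the sign of one coordinate of $W_T$.

A *decision problem* is a pair $(\xi,\eta)$ of bounded costs. A *decision* is an event $D\in\mathcal G$, and its value is $J(\xi_D\eta)$. It is *$\varepsilon$-optimal* if this value is within $\varepsilon$ of the infimum over $\mathcal G$.

**Definition 2.1.** *Bellman's principle holds for $(J,\mathcal G)$* if the following is true. Whenever two decision problems coincide on some $B\in\mathcal G$, and for every $\varepsilon>0$, they have $\varepsilon$-optimal decisions $D_1,D_2$ with $D_1\cap B=D_2\cap B$.

**Remark 2.1.** Reduction to a completely observed problem by a filter implies this property. Suppose that $J(\xi)=\hat J(\hat\xi)$, where $\hat J$ is increasing and the filtered cost $\hat\xi$ is $\mathcal G$-measurable. Suppose also that $\hat\xi=\hat\eta$ on every $B\in\mathcal G$ on which $\xi=\eta$. Then the decisions $\{\hat\xi\le\hat\eta\}$ are optimal and agree as required. For the modified Zakai equation, $\hat\xi$ is the integral of $e^{\theta\varphi}$ against the unnormalized filter.

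### 2.3 Decisive σ-fields

Up to the end of Lemma 2.2, $J$ may be any regular functional. Let $\mathcal H$ be a σ-field and $D\in\mathcal H$. We write $\xi\preceq_{\mathcal H}\eta$ *on $D$* if
$$
J(\xi_A\chi)\le J(\eta_A\chi)\qquad\text{for all }A\in\mathcal H\text{ with }A\subset D\text{ and all }\chi\in L^\infty .
$$
We write $\xi\sim_{\mathcal H}\eta$ on $D$ if this holds in both directions. We omit "on $D$" when $D=\Omega$.

This relation is transitive, depends only on the values on $D$, and holds if $\xi\le\eta$ on $D$. It is preserved under bounded a.s. limits. If it holds on each of countably many events, it holds on their union: make the replacements one after another on disjoint pieces and pass to the limit.

**Definition 2.2.** $\mathcal H$ is *decisive* if for all $\xi,\eta\in L^\infty$ there is $D\in\mathcal H$ such that $\xi\preceq_{\mathcal H}\eta$ on $D$ and $\eta\preceq_{\mathcal H}\xi$ on $D^c$.

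**Lemma 2.2.** *Let $\mathcal H$ be decisive.*

*(1) If $X^0\preceq_{\mathcal H}\xi\preceq_{\mathcal H}X^1$, there is an $\mathcal H$-measurable $\alpha$ with values in $[0,1]$ such that $(1-\alpha)X^0+\alpha X^1\sim_{\mathcal H}\xi$.*

*(2) Each $\xi\in L^\infty$ has a unique bounded $\mathcal H$-measurable equivalent $c_{\mathcal H}(\xi)\sim_{\mathcal H}\xi$. For $D\in\mathcal H$, we have $\xi\preceq_{\mathcal H}\eta$ on $D$ if and only if $c_{\mathcal H}(\xi)\le c_{\mathcal H}(\eta)$ on $D$.*

*(3) If $J(\xi_A\eta)=J(\eta)$ for all $A\in\mathcal H$ with $A\subset D$, then $\xi\sim_{\mathcal H}\eta$ on $D$.*

*Conversely, if every $\xi$ has a bounded $\mathcal H$-measurable equivalent, then $\mathcal H$ is decisive.*

*Proof.* Put $X^\alpha=(1-\alpha)X^0+\alpha X^1$. Starting from $\alpha_0=0$, we construct $\mathcal H$-measurable $\alpha_n$ such that $X^{\alpha_n}\preceq\xi\preceq X^{\alpha_n+2^{-n}}$. Compare $\xi$ with the midpoint $X^{\alpha_n+2^{-n-1}}$, and add $2^{-n-1}$ to $\alpha_n$ on the event where the midpoint is $\preceq\xi$. The limit of $\alpha_n$ proves (1).

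Taking $X^0=-\|\xi\|_\infty$ and $X^1=\|\xi\|_\infty$ gives an equivalent $c_{\mathcal H}(\xi)$. If $A=D\cap\{c_{\mathcal H}(\xi)>c_{\mathcal H}(\eta)\}$ is non-null, then
$$
J(\xi_A\eta)=J\big(c_{\mathcal H}(\xi)_A\eta\big)>J\big(c_{\mathcal H}(\eta)_A\eta\big)=J(\eta).
$$
This proves uniqueness, the rest of (2), and (3). For the converse, take $D=\{c_{\mathcal H}(\xi)\le c_{\mathcal H}(\eta)\}$. ∎

The following proposition turns the approximate principle into an exact one. Its proof is in Appendix B.

**Proposition 2.1.** *Under Assumption 1, every $\mathcal F_t$ is decisive. Bellman's principle holds for $(J,\mathcal G)$ if and only if $\mathcal G$ is decisive.*

## 3 Main results

In Sections 3.1 and 3.2, $J$ is any regular functional.

### 3.1 Restriction of a decisive σ-field

For a σ-field $\mathcal H$ and an event $Z$, set
$$
\mathcal H^Z:=\{A\in\mathcal F:\ A\cap Z=G\cap Z\ \text{ for some }G\in\mathcal H\}.
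$$
This σ-field carries the information $\mathcal H$ on $Z$ and complete information off $Z$.

We show that $\mathcal H^Z$ is decisive when changes of the cost off $Z$ can be compensated, through a second decisive σ-field, on other $\mathcal H$-events.

**Lemma 3.1.** *Let $\mathcal H$ be decisive. Suppose that $Z^c$ is a countable union of events $R\cap S$, where $R\in\mathcal H$, $S$ belongs to a decisive σ-field $\mathcal K$, and*
$$
\mathbb P(R^c\,|\,\mathcal K)>0\quad\text{on }S. \tag{3.1}
$$
*The σ-field $\mathcal K$ may vary from one event to another. Then $\mathcal H^Z$ is decisive.*

*Proof.* Fix $\xi$ with $|\xi|\le M$. Apply Lemma 2.2(1) to $\xi\mathbf 1_Z$, with endpoints $\mp M\mathbf 1_Z$. This gives a bounded $\mathcal H$-measurable $m$ such that $m\mathbf 1_Z\sim_{\mathcal H}\xi\mathbf 1_Z$. Call $\chi\in L^\infty$ *good on* $G\in\mathcal H$ if
$$
m_Z\chi\sim_{\mathcal H}\xi_Z\chi\quad\text{on }G.
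$$
Thus $0$ is good on $\Omega$.

It suffices to show that every $\chi$ is good on $\Omega$. Indeed, we then have $J(m_{G\cap Z}\chi)=J(\xi_{G\cap Z}\chi)$ for all $G\in\mathcal H$ and all $\chi$. Hence $m_Z\xi$ is an $\mathcal H^Z$-measurable equivalent of $\xi$, and Lemma 2.2 applies.

Goodness does not depend on the values of $\chi$ on $Z$, and it passes to bounded a.s. limits. So we need only prove the following: if $\chi$ is good on $\Omega$, and $\chi'$ differs from $\chi$ only on one of the events $R\cap S$, then $\chi'$ is good on $\Omega$. Clearly $\chi'$ is good on $R^c$. Goodness on $R$ has two invariance properties.

(a) It is unaffected by any change of $\chi$ off $R$.

(b) It is unaffected if $\chi$ is replaced on $S$ by a variable that is $\sim_{\mathcal K}\chi$ on $S$.

Property (a) is immediate. For (b), Lemma 2.2(3) shows that goodness on $R$ is equivalent to
$$
J\big(\xi_{A\cap Z}(m_{R\cap Z}\chi)\big)=J(m_{R\cap Z}\chi)\qquad\text{for all }A\in\mathcal H,\ A\subset R.
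$$
Since $S$ is disjoint from $R\cap Z$, both arguments of $J$ equal $\chi$ on $S$. The replacement in (b) therefore changes neither side.

Now define $\mathcal K$-measurable variables by
$$
c'=c_{\mathcal K}(\chi'),\qquad c_0=c_{\mathcal K}(\chi),\qquad c_{k+1}=c_{\mathcal K}\big((c_k)_R\,c'\big).
$$
By (b), $(c_0)_S\chi$ is good on $R$. Using (a) and then (b), we see by induction that every $(c_k)_S\chi$ is good on $R$.

By Lemma 2.2(2), $c_{k+1}$ lies between $c_k$ and $c'$. Hence $c_k$ converges boundedly to a $\mathcal K$-measurable $c$, and $c\sim_{\mathcal K}c_Rc'$.

On $K=S\cap\{c<c'\}\in\mathcal K$ we have $c_Rc'\ge c$, with strict inequality on $K\cap R^c$. Strict monotonicity of $J$ makes $K\cap R^c$ null, and (3.1) then makes $K$ null. The same holds for $S\cap\{c>c'\}$.

Thus $c=c'$ on $S$, and $c'_S\chi$ is good on $R$. By (b), so is $\chi'_S\chi=\chi'$. ∎

### 3.2 Expected utility representation

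We use the following form of Debreu's theorem [5]; see also [26, Chapter III].

> Let $n\ge3$, and let $F:\mathbb R^n\to\mathbb R$ be continuous and strictly increasing in each variable. Suppose that the order induced by $F$ on any group of coordinates does not depend on the values of the other coordinates. Then $F$ induces the same order as $\sum_iu_i(c_i)$ for some continuous strictly increasing functions $u_i$. They are unique up to additive constants and a common positive factor.

**Theorem 3.1.** *Let $J$ be a regular functional on an atomless filtered probability space with $\mathcal F_{0+}$ trivial and $\mathcal F_{T-}=\mathcal F$. Suppose that $\mathcal G$ and all $\mathcal F_t$, $0<t<T$, are decisive, and that Assumption 2 holds. Then*
$$
J(\xi)=\psi\big(\mathbb E[U(\xi)]\big),\qquad\xi\in L^\infty. \tag{3.2}
$$
*Here $\psi$ is continuous and strictly increasing. The function $U(\omega,y)$ is continuous and strictly increasing in $y$, and integrable in $\omega$. It is unique up to a positive constant factor and an additive random variable.*

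*Proof.* Fix $t\in(0,T)$.

*Step 1: $\mathcal G^A$ is decisive for every $A\in\mathcal F_t$.* Apply Lemma 3.1 with $\mathcal H=\mathcal G$, $Z=A$, $\mathcal K=\mathcal F_t$ and
$$
R\in\mathcal G,\qquad S=A^c\cap\{\mathbb P(R^c|\mathcal F_t)>0\}.
$$
Since $\mathcal G$ splits $\mathcal F_t$, (2.3) shows that $A^c$ is a countable union of such events $R\cap S$.

*Step 2: $\mathcal F_s^A$ is decisive for $A\in\mathcal F_t$ and $0<s\le t$.* For $R\in\mathcal F_s$, put
$$
C=(R\cap A)^c\in\mathcal F_t,\qquad\mathcal K=\mathcal G^C,\qquad S=C\cap\{\mathbb P(R^c|\mathcal G)>0\}\in\mathcal K .
$$
By Step 1, $\mathcal K$ is decisive.

Every $\mathcal K$-event contained in $S$ has the form $C\cap G$, with $G\in\mathcal G$ and $\mathbb P(R^c|\mathcal G)>0$ on $G$. Since $R^c\subset C$, this event meets $R^c$ in $G\cap R^c$, which is null only if $G$ is null. This proves (3.1).

Moreover, $R\cap S=A^c\cap R\cap\{\mathbb P(R^c|\mathcal G)>0\}$. Since $\mathcal F_s$ splits $\mathcal G$, countably many of these events have union $A^c$. Lemma 3.1 applies with $\mathcal H=\mathcal F_s$.

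*Step 3: removal of the conditioning.* Let $A\in\mathcal F_t$ and $\xi,\eta\in L^\infty$, and take $s_n\downarrow0$ with $s_1\le t$. By Step 2 there is $D_n\in\mathcal F_{s_n}$ such that, relative to $\mathcal F^A_{s_n}$,
$$
\xi\preceq\eta\ \text{ on }A\cap D_n,\qquad\eta\preceq\xi\ \text{ on }A\setminus D_n .
$$
The event $\limsup D_n$ belongs to $\mathcal F_{0+}$ and is trivial. So either $\bigcup D_n=\Omega$ or $\bigcup D_n^c=\Omega$. By symmetry, assume the former.

The event $G_k=\bigcup_{n\le k}D_n$ is the disjoint union of the events $D_n\setminus\bigcup_{n<j\le k}D_j\in\mathcal F_{s_n}$. Successive replacements on these events give
$$
J\big(\xi_{A\cap G_k}(\eta_A\chi)\big)\le J(\eta_A\chi).
$$
Letting $k\to\infty$, we get $J(\xi_A\chi)\le J(\eta_A\chi)$ for every $\chi$.

Off $A$ we can compare $\xi$ and $\eta$ pointwise, so $\mathcal F_{0+}^A$ is decisive. By Lemma 2.2, each $\xi$ has a constant $m$, with $|m|\le\|\xi\|_\infty$, such that
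$$
J(\xi_A\chi)=J(m_A\chi)\qquad\text{for all }\chi\in L^\infty. \tag{3.3}
$$
Any $A\in\mathcal F$ is a limit of events in $\bigcup_{t<T}\mathcal F_t$. Taking a convergent subsequence of the corresponding constants extends (3.3) to every $A\in\mathcal F$. Consequently, for every event $A$, the order of $J(\xi_A\chi)$ and $J(\eta_A\chi)$ does not depend on $\chi$.

*Step 4: the integral representation.* For a partition into $n\ge3$ non-null events $A_i$, apply Debreu's theorem to $J(\sum c_i\mathbf 1_{A_i})$. Normalize by $u_i(0)=0$ and $\sum u_i(1)=1$. By uniqueness, these functions are consistent under refinement. They define $u(A,c)$, finitely additive in $A$.

Let $v(c)=u(\Omega,c)$ and $j(c)=J(c)$, and put $I=v\circ j^{-1}\circ J$. Then $I$ is regular, and
$$
I\Big(\sum c_i\mathbf 1_{A_i}\Big)=\sum u(A_i,c_i).
$$
Thus $u(\cdot,c)$ is a finite signed measure with a density $U_c$. For rational $c<c'$ we have $U_c<U_{c'}$.

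Set $U(y)=\inf\{U_c:\ c>y,\ c\text{ rational}\}$. Approximating $\xi$ strictly from above and from below by rational simple functions gives
$$
I(\xi)=\mathbb E[U(\xi)]=\mathbb E[U(\xi-)].
$$
Every jump of $U(\omega,\cdot)$ in $(-n,n)$ occurs at one of the random variables $\inf\{y\ge-n:U(y)\ge q\}\wedge n$, with $q$ rational. So there are almost surely no jumps.

This proves (3.2) with $\psi=j\circ v^{-1}$. Uniqueness follows from the uniqueness in Debreu's theorem. ∎

### 3.3 Identification of the generator

We return to (2.1). Consider generators which, for $dt\times d\mathbb P$-almost every $(t,\omega)$ and all $(y,\kappa,\tilde\kappa)$, have the form
$$
l(t,y,\kappa,\tilde\kappa)=\ell_t+a_ty+h_t\cdot\kappa+\frac{\theta_t}2|\kappa|^2+\int_E\big[\lambda_t(e)\,e_{\theta_t}(\tilde\kappa(e))-\tilde\kappa(e)\big]\nu(de), \tag{3.4}
$$
where
$$
\theta_t=\theta\Lambda_t,\qquad\Lambda_t=\exp\int_0^ta_s\,ds,\qquad\theta\in\mathbb R\ \text{ constant}. \tag{3.5}
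$$
Here $\ell,a,h,\lambda$ are bounded and predictable, and $\lambda$ is positive and bounded away from zero.

**Proposition 3.1.** *Let Assumption 1 hold, and suppose that $d\ge1$ or that $l$ does not depend on $y$. If $J$ has the representation (3.2), then $l$ has the form (3.4)–(3.5).*

*Proof.* Let $\Phi_{t,u}(y)$ be the value at time $u$ of the solution of $\dot y=-l(s,y,0,0)$ started from $y$ at time $t$. This flow solves (2.1) with zero martingale part. By Gronwall's inequality, for $y\ne y'$,
$$
|\Phi_{t,u}(y)-y|\le C(u-t)(1+|y|),\qquad e^{-LT}\le\frac{\Phi_{t,u}(y)-\Phi_{t,u}(y')}{y-y'}\le e^{LT}. \tag{3.6}
$$

Using regular conditional probabilities, define $U_t(y)=\mathbb E[U(\Phi_{t,T}(y))|\mathcal F_t]$. It is continuous and strictly increasing in $y$. The terminal values $\xi$ and $\Phi_{t,T}(\zeta^\xi_t)$ give the same solution at time $t$. By (J2) and (J3), they are equivalent relative to $\mathcal F_t$. Hence (3.2) yields
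$$
U_t(\zeta^\xi_t)=\mathbb E[U(\xi)\,|\,\mathcal F_t]. \tag{3.7}
$$

*Step 1: for each $t\in(0,T]$, there are $\mathcal F_t$-measurable $\beta_t>0$ and $\theta_t$ with $U_t(y)-U_t(0)=\beta_te_{\theta_t}(y)$.*

The BSDE on $[0,t]$ satisfies Assumption 1, and its criterion is $\psi(\mathbb E[U_t(\cdot)])$. So it suffices to treat $t=T$. We claim that, almost surely, there are positive numbers $\alpha(c)$ such that
$$
U(y+c)-U(c)=\alpha(c)\big(U(y)-U(0)\big)\qquad\text{for all }y,c. \tag{3.8}
$$

If $l$ does not depend on $y$, then $J(\xi+c)=J(\xi)+c$. In this case (3.8) follows from the uniqueness of $U$.

Now let $d\ge1$. Let $A_\delta$ be the event that the first coordinate of $W_T-W_{T-\delta}$ is positive. For constants $y,y'$, put
$$
X_\delta=y_{A_\delta}y',\qquad X=\mathfrak m(y,y'):=U^{-1}\big(\tfrac12U(y)+\tfrac12U(y')\big).
$$
Since $A_\delta$ is independent of $\mathcal F_{T-\delta}$, martingale convergence gives
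$$
\mathbb E[U(X_\delta)-U(X)|\mathcal F_{T-\delta}]=\mathbb E\big[(\mathbf 1_{A_\delta}-\tfrac12)(U(y)-U(y'))\,\big|\,\mathcal F_{T-\delta}\big]\to0\quad\text{in }L^1.
$$
By (3.2), $J((X_\delta)_GX)-J(X)\to0$ uniformly in $G\in\mathcal F_{T-\delta}$.

Take for $G$ the event where $\zeta^{X_\delta}_{T-\delta}-\zeta^X_{T-\delta}$ is positive, and then the event where it is negative. By (J2) and (J3), this difference tends to zero in $L^1$. Since $\zeta^X$ has almost surely no jump at $T$,
$$
\zeta^{X_\delta}_{T-\delta}\to\mathfrak m(y,y')\quad\text{in }L^1 .
$$
On the other hand, (2.2) gives $\zeta^{X_\delta+c}_{T-\delta}-\zeta^{X_\delta}_{T-\delta}\to c$. Therefore
$$
\mathfrak m(y+c,y'+c)=\mathfrak m(y,y')+c .
$$
This holds almost surely for all rational arguments, and then for all real ones. So $U(U^{-1}(\cdot)+c)$ is continuous and preserves midpoints. It is affine, which proves (3.8).

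Equation (3.8) shows that $\alpha$ is continuous and that $\alpha(c+c')=\alpha(c)\alpha(c')$. Thus $\alpha(c)=e^{\theta_Tc}$. If $\theta_T=0$, then $U-U(0)$ is additive and hence linear. Otherwise, interchanging $y$ and $c$ in (3.8) shows that $U(y)-U(0)$ is proportional to $e^{\theta_Ty}-1$.

*Step 2: the process $\theta_t$.* For $0<t<u$, (3.7) gives $U_t(y)=\mathbb E[U_u(\Phi_{t,u}(y))|\mathcal F_t]$. By Step 1 and (3.6), there are positive random variables $b,b'$, not depending on $y$ and with $b$ being $\mathcal F_t$-measurable, such that
$$
U_t(y+1)-U_t(y)=be^{\theta_ty},
$$
$$
U_u(\Phi_{t,u}(y+1))-U_u(\Phi_{t,u}(y))\ge b'e^{\theta_uy-C(u-t)|\theta_u||y|}.
$$
It follows that, for all integers $y$,
$$
\mathbb E\big[b'e^{(\theta_u-\theta_t)y-C(u-t)|\theta_u||y|}\,\big|\,\mathcal F_t\big]\le b .
$$
Let $y\to\pm\infty$. Fatou's lemma gives
$$
|\theta_u-\theta_t|\le C(u-t)|\theta_u| .
$$
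Hence $(\theta_t)$ has a continuous version. Each of its paths either vanishes identically, or has constant sign and $\ln|\theta_t|$ is $C$-Lipschitz. The limit $\theta:=\theta_{0+}$ is deterministic, because $\mathcal F_{0+}$ is trivial.

Put $\phi_t=\Phi_{0,t}(0)$, and define
$$
\Lambda_t=\theta_t/\theta\ \ \text{ if }\theta\ne0,\qquad\Lambda_t=\big(\Phi_{0,t}(1)-\phi_t\big)^{-1}\ \ \text{ if }\theta=0 .
$$
In both cases (3.5) holds with a bounded predictable $a$.

*Step 3: the measure $\mathbb Q$.* By Step 1,
$$
U_t(y)-U_t(\phi_t)=\rho_t\,e_\theta\big(\Lambda_t(y-\phi_t)\big)
$$
for some $\mathcal F_t$-measurable $\rho_t>0$. Taking $y=\phi_t+1$ shows that $\rho_t$ is integrable. For a bounded solution $\zeta$, put $X_t=\Lambda_t(\zeta_t-\phi_t)$. By (3.7),
$$
\rho_te_\theta(X_t)=\mathbb E[\rho_Te_\theta(X_T)\,|\,\mathcal F_t],\qquad0<t\le T .
$$

If $\theta=0$, the choice $\zeta=\Phi_{0,\cdot}(1)$ gives $X\equiv1$. If $\theta\ne0$, choose $\zeta=\Phi_{0,\cdot}(y)$ and let $\theta y\to-\infty$, so that $e_\theta(X)\to-1/\theta$ uniformly. In both cases we obtain $\rho_t=\mathbb E[\rho_T|\mathcal F_t]$.

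Let $d\mathbb Q=\rho_T\,d\mathbb P/\mathbb E\rho_T$. Then $e_\theta(X)$ is a $\mathbb Q$-martingale for every bounded solution.

*Step 4: the generator.* By martingale representation and Girsanov's theorem, there are predictable $h$ and $\lambda>0$ such that, under $\mathbb Q$, $W$ has drift $h$ and $N$ has compensator $\lambda\,d\nu\,dt$. By Itô's formula, the $\mathbb Q$-drift of $e_\theta(X)$ is $e^{\theta X_t}\Lambda_t$ times
$$
\begin{aligned}
&a_t(\zeta_t-\phi_t)+l(t,\phi_t,0,0)-l(t,\zeta_t,\kappa_t,\tilde\kappa_t)\\
&\quad+h_t\cdot\kappa_t+\frac{\theta_t}2|\kappa_t|^2+\int_E\big[\lambda_te_{\theta_t}(\tilde\kappa_t)-\tilde\kappa_t\big]d\nu .
\end{aligned}
$$
This drift vanishes. So (3.4) holds along every bounded solution, with $\ell_t=l(t,\phi_t,0,0)-a_t\phi_t$.

Now take rational $s,y,\kappa$, and a rational simple function $\tilde\kappa$ over a countable algebra generating the Borel sets of $E$. Solve (2.1) forward from $\zeta_s=y$. Use the integrands $(\kappa,\tilde\kappa)$ until $|\zeta|$ first exceeds $n$, and zero integrands afterwards. This gives a bounded solution on $[s,T]$. By uniqueness, it coincides there with $\zeta^\xi$, where $\xi$ is its terminal value.

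Outside one $dt\times d\mathbb P$-null set, (3.4) holds along all these countably many solutions. Let $n\to\infty$ and then $s\uparrow t$. We obtain (3.4) for all the chosen $(y,\kappa,\tilde\kappa)$.

Both sides are continuous in $(y,\kappa)$, and in $\tilde\kappa$ under bounded $\nu$-a.e. convergence. So (3.4) holds for all arguments. Finally, Assumption 1(2) at small increments gives the bounds on $h$ and $\lambda$. ∎

### 3.4 The characterization

We can now state the principal result.

**Theorem 3.2.** *Let Assumptions 1 and 2 hold, and suppose that $d\ge1$ or that $l$ does not depend on $y$. The following statements are equivalent.*

*(i) Bellman's principle holds for $(J,\mathcal G)$.*

*(ii) The generator has the form (3.4)–(3.5).*

*(iii) Bellman's principle holds for $(J,\mathcal H)$, for every σ-field $\mathcal H\subset\mathcal F$.*

*In this case, let $\mathbb Q$ be the equivalent probability under which $W$ has drift $h$ and $N$ has compensator $\lambda\,d\nu\,dt$. Then*
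$$
e_\theta\big(J(\xi)\big)=\mathbb E^{\mathbb Q}\Big[e_\theta\Big(\Lambda_T\xi+\int_0^T\Lambda_t\ell_t\,dt\Big)\Big]. \tag{3.9}
$$

*Proof.* Proposition 2.1, Theorem 3.1 and Proposition 3.1 show that (i) implies (ii).

Assume (ii). By Itô's formula, $e_\theta(\Lambda_t\zeta_t+\int_0^t\Lambda_s\ell_s\,ds)$ is a bounded $\mathbb Q$-local martingale. This proves (3.9), which is a representation of the form (3.2).

For any $\mathcal H$, the event $D=\{\mathbb E[U(\xi)|\mathcal H]\le\mathbb E[U(\eta)|\mathcal H]\}$ then satisfies Definition 2.2. Proposition 2.1 gives (iii), and (iii) contains (i). ∎

**Remark 3.1.** Take $a=0$, and let $h$ and $\lambda-1$ vanish on the hidden noise. Then (3.4) is the generator of [19, Section 2.1], with its last term normalized by the factor $1/\theta$. The theorem forces the isotropic quadratic term, the exponential jump term, and the equality of their risk parameters.

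We next show that Assumption 2 cannot be weakened for immersed observation filtrations. Their terminal σ-field satisfies
$$
\mathbb P(R\,|\,\mathcal G)\ \text{ is $\mathcal F_t$-measurable for all }R\in\mathcal F_t\text{ and all }t. \tag{3.10}
$$

**Proposition 3.2.** *Suppose that (3.10) holds and Assumption 2 fails. Then Bellman's principle holds for some generator which satisfies Assumption 1, does not depend on $y$, and is not of the form (3.4)–(3.5).*

*Proof.* There are $t\in(0,T)$ and a non-null $G\in\mathcal F_t$ for which one of the following holds:

(a) $B\cap G\in\mathcal F_t$ for all $B\in\mathcal G$;

(b) $R\cap G\in\mathcal G$ for all $R\in\mathcal F_t$.

In case (b), $G$ is the complement of the essential union of the events $\{0<\mathbb P(R|\mathcal G)<1\}$, $R\in\mathcal F_t$. It belongs to $\mathcal F_t$ by (3.10). Take
$$
l(s,\kappa,\tilde\kappa)=\mathbf 1_G\mathbf 1_{\{s>t\}}\Big[\frac12|\kappa|^2+\int_E(e^{\tilde\kappa}-1-\tilde\kappa)\,d\nu\Big].
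$$
Its risk parameter changes from $0$ to $1$ on $G$, so (3.5) fails. The criterion is
$$
J(\xi)=\mathbb E[\bar\xi],\qquad\bar\xi=\mathbf 1_G\ln\mathbb E[e^\xi|\mathcal F_t]+\mathbf 1_{G^c}\xi .
$$
In case (a), put $\hat\xi=\mathbb E[\bar\xi|\mathcal G]$, so that $J(\xi)=\mathbb E[\hat\xi]$. In case (b), put $\hat\xi=\mathbf 1_G\ln\mathbb E[e^\xi|\mathcal G]+\mathbf 1_{G^c}\mathbb E[\xi|\mathcal G]$, so that $J(\xi)=J(\hat\xi)$.

In both cases, the values of $\hat\xi$ on any $B\in\mathcal G$ depend only on the values of $\xi$ on $B$. Remark 2.1 completes the proof. ∎

## 4 Applications to partially observed control

In this section we work in the standard filtering model, under the hypotheses of Theorem 3.2.

### 4.1 Finite-dimensional control problems

Definition 2.1 involves arbitrary bounded costs and a terminal decision. We show that its failure is already visible in ordinary control problems. Consider
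$$
dx_t=b(t)u_t\,dt+\sigma(t)\,dW_t+\int_Ef(t,e)N(de,dt),\qquad x_0=0\in\mathbb R^n, \tag{4.1}
$$
with bounded deterministic coefficients. Admissible controls are $(\mathcal G_t)$-predictable and take values in $[0,1]$.

**Theorem 4.1.** *Under the hypotheses of this section, suppose that $l$ is not of the form (3.4)–(3.5). Then there are $t_0<T$, $B\in\mathcal G_{t_0}$, $\varepsilon>0$, a system (4.1) with $b=0$ on $[0,t_0]$, and $\varphi_1,\varphi_2\in C_b^\infty(\mathbb R^n)$ with the following properties.*

*(1) For every control, $\varphi_1(x_T)=\varphi_2(x_T)$ on $B$.*

*(2) If $u^i$ is $\varepsilon$-optimal for $J(\varphi_i(x_T))$, $i=1,2$, then $u^1$ and $u^2$ do not coincide on $(t_0,T]\times B$.*

Thus a controller who has observed $B$ at time $t_0$ faces the same past, the same dynamics and the same future costs in both problems. No common continuation is $\varepsilon$-optimal for both.

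*Proof.* By Theorem 3.2, there are decision problems $(\xi_i,\eta_i)$, bounded by some $M$ and equal on some $B_0\in\mathcal G$, and there is $\varepsilon>0$, such that no two $4\varepsilon$-optimal decisions agree on $B_0$.

We approximate these data in $L^1$. Let $V$ be a finite vector of coordinates of $W_s$ and counts $N(C\times(0,s])$, with all times $s$ at most some $t_1<T$. Let $V'$ consist of its observed components.

For a suitable $V$, we can approximate $B_0$ by $B=\{V'\in K\}$ with $K$ compact. We can approximate $\mathbf 1_B$ by a smooth cutoff $\beta(V')\in[0,1]$ that equals $1$ on $B$. We can also approximate $\xi_i$ by $g_i(V)$, with $g_i\in C_b^\infty$ and $|g_i|\le M$. Put
$$
\xi_1'=g_1(V),\qquad\xi_2'=\beta(V')g_1(V)+(1-\beta(V'))g_2(V),
$$
and define $\eta_i'$ in the same way.

The new problems coincide on $B$. Two decisions that agree on $B$ can be made to agree on $B_0$ by changing one of them on $B_0\setminus B$. So by (J1), if the approximations are close enough, no two $2\varepsilon$-optimal decisions for the new problems agree on $B$.

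Again by (J1), we can choose $t_0\in(t_1,T)$ so that each new problem has an $\varepsilon$-optimal decision in $\mathcal G_{t_0}$. Let $m=(T-t_0)^{-1}\int_{t_0}^Tu_t\,dt$. Then $(V,m)$ is the terminal state of a system (4.1). Define
$$
\varphi_i(V,m)=m\xi_i'+(1-m)\eta_i'+4Mm(1-m),
$$
with a smooth cutoff outside $0\le m\le1$. Property (1) is clear.

The control $u=\mathbf 1_D\mathbf 1_{(t_0,T]}$ reproduces any decision $D\in\mathcal G_{t_0}$. Conversely, $\varphi_i\ge\xi_i'$ when $m\ge\frac12$, and $\varphi_i\ge\eta_i'$ when $m\le\frac12$. So an $\varepsilon$-optimal control yields the $2\varepsilon$-optimal decision $\{m\ge\frac12\}$.

Controls that coincide on $(t_0,T]\times B$ would give decisions that agree on $B$. This proves (2). ∎

### 4.2 Criteria without a filter

Theorem 4.1 applies to the following generators when $d\ge1$.

(1) *Every Lipschitz generator that satisfies the comparison condition and is not affine.* Indeed, (3.4) is Lipschitz only if $\theta=0$, and it is then affine. This covers the generator $k|\kappa|$, $k\ne0$, of [4], and all Lipschitz aggregators of [6] that are nonlinear in the utility.

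(2) *Risk-sensitive generators with unequal parameters.* An example is
$$
\frac{\theta_1}2|\kappa^1|^2+\frac{\theta_2}2|\kappa^2|^2,\qquad\theta_1\ne\theta_2,
$$
where $\kappa^1$ and $\kappa^2$ are the integrands of the hidden and observed Brownian motions. The same applies to different parameters for the Brownian and Poisson noises. It also applies to a nonconstant parameter $\theta_t$ in a generator that does not depend on $y$.

(3) *The discounted entropic generator* $-\delta y+\frac\theta2|\kappa|^2$, with constants $\delta\theta\ne0$. Here (3.5) would require the risk parameter to be $\theta e^{-\delta t}$.

### 4.3 The modified Zakai equation

In the remaining case the classical construction works. Suppose that $\theta\ne0$ and $a=0$, and that $\ell,h,\lambda$ are functions of a controlled state $x$ and of the control. Put
$$
\mu_t(F)=\mathbb E\Big[\frac{d\mathbb Q}{d\mathbb P}\Big|_{\mathcal F_t}\,e^{\theta\int_0^t\ell_sds}F(x_t)\,\Big|\,\mathcal G_t\Big].
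$$
Then (3.9) reads $e^{\theta J(\varphi(x_T))}=\mathbb E[\mu_T(e^{\theta\varphi})]$. In the setting of Remark 3.1, $\mu$ is the filter studied in [19, Section 5]. When $a\ne0$, one adds $\Lambda$ to the state. When $\theta=0$, the criterion is an ordinary expected cost.

## 5 Concluding remarks

Under the hypotheses of Theorem 3.2, a recursive criterion can be optimized one observation history at a time exactly when it is the risk-sensitive or risk-neutral value of a linearly discounted cost. For every other criterion, some nearly optimal decisions must depend on costs attached to histories that the controller knows did not occur.

The result concerns a criterion together with all bounded terminal costs. A particular problem may still have a filter-based solution. The result also does not exclude dynamic programming with auxiliary variables that record information about unrealized histories, in the spirit of [15, 12]. It does not apply when the BSDE is posed in the observation filtration itself, as in [14], since Assumption 2 then fails. We have treated scalar equations with comparison, and have not classified coupled or multidimensional forward-backward systems.

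## Appendix A: Proof of Lemma 2.1

For a bounded solution, $|\tilde\kappa|\le2\|\zeta\|_\infty$ almost everywhere. Hence $|l|\le C(1+|\kappa|^2)$ along the solution. Applying Itô's formula to $e^{\beta\zeta}$, with $\beta$ large, gives
$$
\mathbb E\Big[\int_\tau^T|\kappa_s|^2ds\,\Big|\,\mathcal F_\tau\Big]\le C
$$
for all stopping times $\tau$. The constant depends only on $\|\zeta\|_\infty$ and the data.

For two bounded solutions, Assumption 1 allows us to write the difference of the generators as
$$
\gamma^0(\zeta-\zeta')+\gamma\cdot(\kappa-\kappa')+\int_E\tilde\gamma\,(\tilde\kappa-\tilde\kappa')\,d\nu .
$$
The coefficients are predictable and, for a suitable $M'$, satisfy
$$
|\gamma^0|\le L,\qquad|\gamma|\le L_{M'}(1+|\kappa|+|\kappa'|),\qquad-1+L_{M'}^{-1}\le\tilde\gamma\le L_{M'} .
$$
Here $\tilde\gamma$ is a convex combination of the two kernels that attain the upper and lower bounds in Assumption 1(2). Set
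$$
\Gamma=\exp\Big(\int\gamma^0ds\Big)\,\mathcal E\Big(\int\gamma\,dW\Big)\,\mathcal E\Big(\iint\tilde\gamma\,d\tilde N\Big).
$$

By Kazamaki's reverse Hölder inequality [16, Theorem 3.1], the stochastic exponential of a continuous BMO martingale is bounded in $L^p$ for some $p>1$. Both $p$ and the bound depend only on an upper bound for the BMO norm. The jump exponential has bounded moments of all orders, because $\tilde\gamma$ is bounded and $\nu$ is finite. Hölder's inequality gives $\sup_\tau\mathbb E\Gamma_\tau^r\le C$ for some $r>1$.

Therefore the local martingales $\Gamma(\zeta-\zeta')$ and $\Gamma\exp(-\int\gamma^0ds)$ are martingales. This proves the second estimate in (2.2). The same argument on $[s,T]$ proves uniqueness. The explicit formula for $\ln\Gamma$ gives $\mathbb E|\ln\Gamma_t|\le C$.

Finally, the same linearization around zero gives $|\zeta^\xi|\le e^{LT}(\|\xi\|_\infty+LT)$. So all constants depend only on $M$ and the data. ∎

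## Appendix B: Proof of Proposition 2.1

By (J2) and (J3), the event $\{\zeta^\xi_t\le\zeta^\eta_t\}$ shows that $\mathcal F_t$ is decisive. If $\mathcal G$ is decisive, Remark 2.1 applies with $\hat\xi=c_{\mathcal G}(\xi)$ and $\hat J=J$.

Conversely, assume Bellman's principle and fix $\xi,\eta\in L^\infty$.

*Step 1.* Let $(D_n)$ be a minimizing sequence for the problem $(\xi,\eta)$. We claim that, uniformly in $A\in\mathcal G$ and in $\chi$ from a bounded set,
$$
\begin{aligned}
J(\xi_A\chi)&\le J(\eta_A\chi)+o(1)&&\text{if }A\subset D_n,\\
J(\eta_A\chi)&\le J(\xi_A\chi)+o(1)&&\text{if }A\subset D_n^c .
\end{aligned}\tag{B.1}
$$

Take any $A_n\in\mathcal G$, any uniformly bounded $\chi_n$, and $\delta>0$. Consider the penalized problem
$$
\Pi_n=(\xi+\delta\mathbf 1_{D_n^c},\ \eta+\delta\mathbf 1_{D_n}).
$$
Let $\Pi_n'$ equal $\Pi_n$ on $A_n$, with both costs equal to $\chi_n$ off $A_n$. In $\Pi_n'$ only the decision on $A_n$ matters. So Bellman's principle gives a single $D_n'\in\mathcal G$ that is $1/n$-optimal for both problems.

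Its near-optimality for $\Pi_n$ yields
$$
J\big(\xi_{D_n'}\eta+\delta\mathbf 1_{D_n'\triangle D_n}\big)\le J(\xi_{D_n}\eta)+\frac1n\le J(\xi_{D_n'}\eta)+o(1).
$$
By (J2), $\mathbb P(D_n'\triangle D_n)\to0$. By (J1), $D_n$ is therefore $o(1)$-optimal for $\Pi_n'$.

If $A_n\subset D_n$, this gives
$$
J(\xi_{A_n}\chi_n)\le J\big((\eta+\delta)_{A_n}\chi_n\big)+o(1).
$$
Let $n\to\infty$ and then $\delta\downarrow0$, using (J1). This proves the first line of (B.1). The second line is symmetric.

*Step 2.* Fix $\delta>0$, and let $(G_k)$ be a minimizing sequence for $(\xi+\delta,\eta)$. On $A=G_k\setminus D_n$, we apply (B.1) to both problems and get
$$
J((\xi+\delta)\mathbf 1_A)\le J(\eta\mathbf 1_A)+o(1)\le J(\xi\mathbf 1_A)+o(1)\qquad\text{as }k,n\to\infty .
$$
By (J2), $\mathbb P(G_k\setminus D_n)\to0$.

Pass to subsequences along which $\mathbf 1_{G_k}\to g$ and $\mathbf 1_{D_n}\to f$ weakly in $L^2(\mathcal G)$. Then $\mathbb E[g(1-f)]=0$. Hence $D^\delta=\{g>0\}$ satisfies
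$$
\mathbb P(D^\delta\setminus D_n)\to0,\qquad\mathbb P(G_k\setminus D^\delta)\to0 .
$$
Apply (B.1) to $A\cap D_n$ for $A\subset D^\delta$, and its analogue for $(G_k)$ to $A\setminus G_k$ for $A\subset(D^\delta)^c$. In the limit,
$$
\xi\preceq_{\mathcal G}\eta\ \text{ on }D^\delta,\qquad\eta\preceq_{\mathcal G}\xi+\delta\ \text{ on }(D^\delta)^c .
$$
The event $D=\bigcup_{j\ge1}D^{1/j}$ now satisfies Definition 2.2. ∎

## References

[1] N. Bäuerle, U. Rieder, Partially observable risk-sensitive Markov decision processes, *Math. Oper. Res.* 42 (2017).

[2] A. Bensoussan, J. H. van Schuppen, Optimal control of partially observable stochastic systems with an exponential-of-integral performance index, *SIAM J. Control Optim.* 23 (1985).

[3] E. Berton, A. Doldi, M. Maggis, On conditioning and consistency for nonlinear functionals, preprint (2024).

[4] Z. Chen, L. Epstein, Ambiguity, risk, and asset returns in continuous time, *Econometrica* 70 (2002).

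[5] G. Debreu, Topological methods in cardinal utility theory, in *Mathematical Methods in the Social Sciences*, Stanford University Press, 1960.

[6] D. Duffie, L. Epstein, Stochastic differential utility, *Econometrica* 60 (1992).

[7] N. El Karoui, S. Hamadène, BSDEs and risk-sensitive control, zero-sum and nonzero-sum game problems of stochastic functional differential equations, *Stochastic Process. Appl.* 107 (2003).

[8] M. Fujii, A. Takahashi, Quadratic-exponential growth BSDEs with jumps and their Malliavin's differentiability, *Stochastic Process. Appl.* 128 (2018).

[9] W. M. Gorman, The structure of utility functions, *Rev. Econom. Stud.* 35 (1968).

[10] P. J. Hammond, Consequentialist foundations for expected utility, *Theory and Decision* 25 (1988).

[11] L. P. Hansen, T. J. Sargent, Recursive robust estimation and control without commitment, *J. Econom. Theory* 136 (2007).

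[12] M. İşeri, J. Zhang, Set-valued Hamilton–Jacobi–Bellman equations, arXiv:2311.05727.

[13] M. R. James, J. S. Baras, R. J. Elliott, Risk-sensitive control and dynamic games for partially observed discrete-time nonlinear systems, *IEEE Trans. Automat. Control* 39 (1994).

[14] S. Ji, X. Shi, Recursive utility maximization under partial information, arXiv:1605.05802.

[15] C. Karnam, J. Ma, J. Zhang, Dynamic approaches for some time-inconsistent optimization problems, *Ann. Appl. Probab.* 27 (2017).

[16] N. Kazamaki, *Continuous Exponential Martingales and BMO*, Lecture Notes in Math. 1579, Springer, 1994.

[17] M. Kupper, W. Schachermayer, Representation results for law invariant time consistent functions, *Math. Financ. Econ.* 2 (2009).

[18] A. Lazrak, Generalized stochastic differential utility and preference for information, *Ann. Appl. Probab.* 14 (2004).

[19] J. Lin, J. Shi, Global maximum principle for partially observed risk-sensitive progressive optimal control of FBSDE with Poisson jumps, arXiv:2504.04649.

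[20] P. Mongin, M. Pivato, Ranking multidimensional alternatives and uncertain prospects, *J. Econom. Theory* 157 (2015).

[21] H. Nagai, Risk-sensitive dynamic asset management with partial information, in *Stochastics in Finite and Infinite Dimensions*, Birkhäuser, 2001.

[22] S. Peng, A generalized dynamic programming principle and Hamilton–Jacobi–Bellman equation, *Stochastics Stochastics Rep.* 38 (1992).

[23] H. Qian, G. Yin, Y. Cao, G. Zhang, Maximum principles for partially observed controls of forward SPDEs and backward SDEs with jumps, arXiv:2603.01188.

[24] C. Skiadas, Recursive utility and preferences for information, *Econom. Theory* 12 (1998).

[25] S. Tang, X. Li, Necessary conditions for optimal control of stochastic systems with random jumps, *SIAM J. Control Optim.* 32 (1994).

[26] P. P. Wakker, *Additive Representations of Preferences*, Kluwer, 1989.

[27] P. P. Wakker, H. Zank, State dependent expected utility for Savage's state space, *Math. Oper. Res.* 24 (1999).

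[28] G. Wang, Z. Wu, J. Xiong, *An Introduction to Optimal Control of FBSDE with Incomplete Information*, Springer, 2018.

[29] P. Whittle, Risk-sensitive linear/quadratic/Gaussian control, *Adv. in Appl. Probab.* 13 (1981).

[30] Y. Zheng, J. Shi, The global maximum principle for progressive optimal control of partially observed forward-backward stochastic systems with random jumps, arXiv:2108.10483.
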